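\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\title{\bf Exponentially Stable Constant-Coefficient Parabolic PDEs on a Cube\\
with No Coercive Quadratic Lyapunov Function on $L_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a uniformly parabolic system of eight linear second-order Partial Differential Equations (PDEs) on the unit cube whose weak solutions are exponentially stable in $L_2$, but which has no Lyapunov function $\ip{x}{Px}$ with $P$ bounded and coercive on $L_2$. The coefficients are integer constants, and each unknown satisfies a Dirichlet or a Neumann condition on each face. On one face these conditions violate the complementing condition. On the unit square, the same construction gives two heat equations with constant cross-diffusion and constant first-order boundary conditions whose semigroup is bounded and analytic but not similar to a contraction semigroup. Thus a constant-coefficient differential operator can be sectorial on $L_2$ without having a bounded $H^\infty$-calculus. Finally, we give an exponentially stable fourth-order system in three variables for which the Partial Integral Equation form of the Lyapunov inequality has no bounded coercive solution, whatever the parameterization. No claim is made for one spatial variable.
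\end{abstract}

\section{Introduction}

Stability of a linear Partial Differential Equation (PDE) is usually proved by finding an energy $V(x)=\ip{x}{Px}$ which decreases along solutions, where $P$ is bounded and coercive on $L_2$. For ordinary differential equations this method loses nothing. The same is true for constant-coefficient PDEs on a torus, where the Kreiss matrix theorem~\cite{kreiss} produces $P$ one frequency at a time.

For boundary value problems, Peet~\cite{peet2018} turned the search for $P$ into a Sum-of-Squares (SOS) program by taking the highest spatial derivative as the state. He observed almost no conservatism in examples, and proposed an extension to several spatial variables. The resulting Partial Integral Equation (PIE) framework~\cite{peet2021} now covers hyper-rectangles~\cite{jagtND} and includes a test for well-posedness~\cite{jagtWP}. Whether polynomial kernels are rich enough to represent $P$ is one question about such tests. A more basic one is whether an exponentially stable PDE with constant coefficients and standard boundary conditions has any such $P$ at all.

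For abstract semigroups the answer is negative~\cite{packel,chernoff}, even in the analytic case, where the existence of $P$ is equivalent to a bounded $H^\infty$-calculus~\cite{mcintoshyagi,lemerdy}. Mironchenko and Schwenninger~\cite{mironchenko} draw the consequences for Lyapunov theory, and remark that the analytic counterexamples do not come from PDEs. For differential operators the general theorems are positive. They cover parameter-elliptic boundary value problems on smooth domains~\cite{ddhpv} and mixed problems with a coercive form~\cite{akm}. A related abstract obstruction is placed inside a differential equation in~\cite[App.~C.2]{banach}, but with operator-valued coefficients. We know of no earlier counterexample given by finitely many equations with constant coefficients.

The systems considered here have the form
\[
\dot x=-(1+i\epsilon)\mcl L x,\qquad 0<|\epsilon|\le 1,
\]
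where $\mcl L$ is a symmetric, strongly elliptic, second-order operator with constant matrix coefficients, and $i$ is a constant skew-symmetric matrix. For explicit choices of $\mcl L$ and of the boundary conditions, we prove the following.
\begin{enumerate}
\item On the unit square, solutions are uniformly bounded and tend to zero, but no bounded coercive quadratic form is non-increasing along them. One may take $\mcl L=-\Delta$ and two unknowns (Theorem~\ref{thm:main}).
\item On the unit cube, no such form even satisfies $\dot V\le 2\omega V$ along all weak solutions, for any $\omega\in\R$. Adding the term $-x$ gives an exponentially stable system with the same property. With eight unknowns, all boundary conditions are scalar Dirichlet or Neumann conditions (Theorem~\ref{thm:main}).
\item For a related exponentially stable fourth-order system on the cube, the PIE form of the Lyapunov inequality has no bounded coercive solution (Theorem~\ref{thm:sos}).
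\end{enumerate}
In every case the complementing (Lopatinskii--Shapiro) condition fails on one face, which is why the positive theorems above do not apply.

The underlying obstruction is due to McIntosh~\cite{mcintosh} and McIntosh and Yagi~\cite{mcintoshyagi}, who combine geometrically spaced eigenvalues with a matrix of Hilbert type. Our main technical step is to show that boundary conditions alone produce both ingredients. One face supports boundary layers whose decay rates depend exponentially on their tangential frequency. An adjacent face, where half of the unknowns have Dirichlet conditions and half have Neumann conditions, makes the matrix $i$ act on these layers as a Hilbert transform in frequency. On the cube the layers can be placed close to a vertex, where their decay rates are arbitrarily large.

Sections~\ref{sec:prelim} and~\ref{sec:stab} define the systems and prove their stability. Section~\ref{sec:ident} constructs the layers. Sections~\ref{sec:reform} and~\ref{sec:pos} use them to rule out a Lyapunov function, and Section~\ref{sec:sos} treats the SOS test.

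\section{Notation}

Let $d\in\{2,3\}$, $s\in(0,1)^d$ and $\partial_k=\partial/\partial s_k$. We write $s'$ for $s$ with $s_2$ omitted. To keep the matrices short, we group the real unknowns into complex numbers or quaternions:
\[
\begin{array}{llll}
d=2:&\F=\C,&\F_0=\R,&\Xi=i\partial_2,\\
d=3:&\F=\mathbb H,&\F_0=\R+\R j,&\Xi=i\partial_2+j\partial_3 .
\end{array}
\]
Here $i$ and $j$ act by left multiplication. They are real skew-symmetric matrices with entries $0,\pm1$, with $i^2=j^2=-1$ and $ij=-ji$. The sum $\F=\F_0\oplus i\F_0$ is orthogonal, $j$ preserves both summands, and $\partial_1^2-\Xi^2=\Delta$.

For $r\in\{1,2\}$, the state space $X=L_2((0,1)^d;\F^r)$ is regarded as a \emph{real} Hilbert space. An operator $P$ is \emph{coercive} if it is bounded and self-adjoint and $P\succeq\alpha I$ for some $\alpha>0$. We then write $\norm{x}_P^2=\ip{x}{Px}$. Constants $C$ may change from line to line, but do not depend on $\epsilon$ or on the large parameter $\nu$ used below.

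\section{Preliminaries}\label{sec:prelim}

Let $N=1$ if $r=1$, and $N=\left[\begin{smallmatrix}0&-1\\2&3\end{smallmatrix}\right]$ if $r=2$. In both cases the eigenvalues of $N$ are $1,\dots,r$. We consider
\begin{equation}\label{eq:pde}
\dot x=-D\mcl Lx,\qquad D=1+i\epsilon,\qquad \mcl L=(-\partial_1+N^T\Xi)(\partial_1+N\Xi),
\end{equation}
with the following boundary conditions.
\begin{itemize}
\item[(B1)] $x=0$ on $s_1=1$ and, if $d=3$, on $s_3=0$ and $s_3=1$.
\item[(B2)] $x\in\F_0^r$ and $\partial_2x\in i\F_0^r$ on $s_2=0$. \ $x\in i\F_0^r$ and $\partial_2x\in\F_0^r$ on $s_2=1$.
\item[(B3)] On $s_1=0$: $(\partial_1+\Xi)x=0$ if $r=1$, and $\partial_1x_1=0$, $x_2=0$ if $r=2$.
\end{itemize}
When $r=2$, every real unknown has a Dirichlet or a Neumann condition on every face.

The symbol of $\mcl L$ at $k\neq0$ is $Z^TZ$, where $Z=k_1+N(ik_2+jk_3)$ and the term $jk_3$ is absent if $d=2$. The matrix $Z$ is invertible, since its second summand has purely imaginary eigenvalues, which are nonzero unless $k_2=k_3=0$. Because $D+D^T=2I$, the spectrum of $DZ^TZ$ lies in the open right half-plane. So~\eqref{eq:pde} is uniformly parabolic.

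We use the standard weak formulation. Let $\mcl V$ be the space of Lipschitz functions satisfying those conditions in (B1)--(B3) which contain no derivative. Let $\Gamma$ be the closure in $X$ of $\partial_1+N\Xi$ on $\mcl V$, and put
\[
L=\Gamma^*\Gamma,\qquad A=-DL,\qquad \dom A=\dom L .
\]
Then $L$ is self-adjoint and nonnegative. The conditions containing derivatives are its natural boundary conditions.

\begin{lem}\label{lem:green}
Suppose $v\in W^{1,2}$ satisfies $v\in\F_0^r$ on $s_2=0$, $v\in i\F_0^r$ on $s_2=1$, and $v_1=0$ on $s_1=0$. Then $v\in\dom\Gamma^*$ and $\Gamma^*v=(-\partial_1+N^T\Xi)v$. Every $x\in\mcl V\cap W^{2,2}$ satisfying (B1)--(B3) lies in $\dom L$, with $Lx=\mcl Lx$.
\end{lem}
\begin{proof}
Integrate $\ip{v}{\Gamma w}$ by parts, for $w\in\mcl V$. The faces in (B1) contribute nothing. On $s_1=0$ the boundary integrand is $-v\cdot w$, which vanishes because $v_1=0$ and, if $r=2$, $w_2=0$. On $s_2=0,1$ it is $\mp v\cdot Niw$, and the two factors lie in orthogonal subspaces. This proves the first claim.

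For the second, take $v=\Gamma x$. On $s_2=0,1$, each of $\partial_1x$, $Ni\partial_2x$ and $Nj\partial_3x$ lies in the same subspace as $x$. On $s_1=0$ we have $v_1=(\partial_1+\Xi)x=0$ if $r=1$, and $v_1=\partial_1x_1-\Xi x_2=0$ if $r=2$.
\end{proof}

Let $\Lambda=\{(n+\frac12)\pi: n=0,1,\dots\}$.

\begin{lem}\label{lem:basis}
If $d=2$, then $X$ has an orthonormal basis of eigenfunctions of $L$ which are smooth on the closed square, satisfy (B1)--(B3), and have positive eigenvalues.
\end{lem}
\begin{proof}
The families $\sqrt2\cos\xi s_2$ and $\sqrt2\sin\xi s_2$, $\xi\in\Lambda$, are orthonormal bases of $L_2((0,1);\R)$. So the functions $e^{-i\xi s_2}$, $\pm\xi\in\Lambda$, form an orthonormal basis of the real space $L_2((0,1);\C)$. They satisfy (B2). For $x=\phi(s_1)e^{-i\xi s_2}$ with $\phi$ taking values in $\R^r$, the eigenvalue problem is the regular Sturm--Liouville problem associated with the form
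\[
\int_0^1|\phi'+\xi N\phi|^2\,ds_1,\qquad \phi(0)\in\R e_1,\quad\phi(1)=0,
\]
where $e_1$ is the first coordinate vector. This problem has an orthonormal basis of smooth eigenfunctions. Its eigenvalues are positive, since $\phi'+\xi N\phi=0$ and $\phi(1)=0$ force $\phi=0$. Now apply Lemma~\ref{lem:green}.
\end{proof}

\section{Lyapunov Stability}\label{sec:stab}

The Lyapunov condition of interest asks for a coercive $P$ such that
\begin{equation}\label{eq:lyap}
\ip{x}{PAx}\le\omega\norm{x}_P^2\qquad\text{for all }x\in\dom A .
\end{equation}
This is equivalent to $\norm{e^{tA}}_P\le e^{\omega t}$ for all $t\ge0$. We can establish stability of~\eqref{eq:pde} without it, by a standard numerical range argument.

\begin{lem}\label{lem:stable}
Let $L$ be any nonnegative self-adjoint operator on a real Hilbert space, let $J=-J^*$ with $J^2=-I$, and let $D=I+\epsilon J$ with $|\epsilon|\le1$. Then $A=-DL$ generates a bounded analytic semigroup, and $\norm{e^{tA}}\le1+C|\epsilon|$ for $t\ge0$, with $C$ an absolute constant. If $L$ is injective, then $e^{tA}x\to0$ as $t\to\infty$ for every $x$.
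\end{lem}
\begin{proof}
Pass to the complexification. Since $D^{-1}=(I-\epsilon J)/(1+\epsilon^2)$, the number $\ip{D^{-1}x}{x}$ has real part at least $\norm{x}^2/2$ and argument in $[-\pi/4,\pi/4]$. Hence, for $\lambda\neq0$ with $|\arg\lambda|\le5\pi/8$,
\[
|\ip{(\lambda D^{-1}+L)x}{x}|\ge\tfrac12\sin(\pi/8)\,|\lambda|\norm{x}^2 .
\]
The adjoint satisfies the same bound. So $\lambda-A=D(\lambda D^{-1}+L)$ is invertible and $\norm{(\lambda-A)^{-1}}\le C/|\lambda|$, which proves generation. In the same sector,
\[
(\lambda-A)^{-1}-(\lambda+L)^{-1}=-\epsilon(\lambda-A)^{-1}JL(\lambda+L)^{-1}
\]
has norm at most $C|\epsilon|/|\lambda|$. Integrating against $e^{\lambda t}$ along the rays $\arg\lambda=\pm5\pi/8$, joined by an arc of radius $1/t$, gives $\norm{e^{tA}-e^{-tL}}\le C|\epsilon|$. If $L$ is injective, then $A$ has dense range, and the last claim follows from $\norm{Ae^{tA}}\le C/t$.
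\end{proof}

\section{Fundamental Identities and Boundary Layers}\label{sec:ident}

For $\xi\in\Lambda$, let $X_\xi\subset X$ consist of the functions $p(s')\cos\xi s_2+iq(s')\sin\xi s_2$ with $p$ and $q$ taking values in $\F_0^r$. These spaces are mutually orthogonal. The operators $\partial_1$ and $\Xi$ preserve this form, and functions of this form take values in $\F_0^r$ on $s_2=0$ and in $i\F_0^r$ on $s_2=1$.

We fix vectors $c_\kappa,b_\kappa\in\R^r$ for $\kappa=1,\dots,r$, and $b_0\in\R^r$, such that
\[
Nc_\kappa=\kappa c_\kappa,\quad \sum_{\kappa=1}^r c_\kappa=e_1,\quad (\kappa+N^T)b_\kappa=c_\kappa,\quad N^Tb_0=b_0,\quad e_1^Tb_0=\sum_{\kappa=1}^r e_1^Tb_\kappa .
\]
If $r=1$, then $c_1=1$ and $b_0=b_1=\frac12$. If $r=2$, then $c_1=(2,-2)^T$, $c_2=(-1,2)^T$, and $b_0$ is a multiple of $(2,1)^T$. We write $g^{[\kappa]}$ for the function $g$ with $s_1$ replaced by $\kappa s_1$.

\begin{lem}\label{lem:ident}
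Let $\xi\in\Lambda$. Let $h(s')$ be real and smooth for $|s_1|\le2$ (and $0\le s_3\le1$ if $d=3$), with $\Delta h=\xi^2h$. Let $\eta(s')$ be real, Lipschitz, and zero on the faces in (B1). Define
\begin{align*}
g&=-\xi^{-1}(\partial_1-\Xi)(h\cos\xi s_2),& u&=-\xi^{-1}\partial_1g,\\
y&=\sum_{\kappa=1}^r c_\kappa u^{[\kappa]},& v&=\xi^{-1}\Big(\sum_{\kappa=1}^r b_\kappa g^{[\kappa]}-b_0g^{[-1]}\Big).
\end{align*}
Then $\eta y\in\mcl V$, $v\in\dom\Gamma^*$, and
\[
|\Gamma(\eta y)|\le C|\nabla\eta|\,|y|\quad\text{a.e.},\qquad \Gamma^*v=y .
\]
The functions $\eta y$, $\Gamma(\eta y)$, $v$ and $y$ all lie in $X_\xi$.
\end{lem}
\begin{proof}
Membership in $X_\xi$ follows from the remarks above. Since $h\cos\xi s_2$ is harmonic, both $g$ and $u$ are annihilated by $\partial_1+\Xi$. Therefore
\[
(\partial_1+N\Xi)y=\sum_\kappa\kappa c_\kappa\big((\partial_1+\Xi)u\big)^{[\kappa]}=0 .
\]
Also $y=e_1u$ on $s_1=0$. So $\eta y\in\mcl V$, and the product rule gives the bound.

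Next, $\Xi g=-\partial_1g=\xi u$. For $b\in\R^r$ and $\kappa\in\{-1,1,2\}$ this gives
\[
(-\partial_1+N^T\Xi)\big(bg^{[\kappa]}\big)=\xi(\kappa+N^T)b\,u^{[\kappa]} .
\]
Hence $(-\partial_1+N^T\Xi)v=y$. The choice of $b_0$ makes $v_1=0$ on $s_1=0$, so Lemma~\ref{lem:green} applies.
\end{proof}

On the square we will take $h=e^{-\xi s_1}$. On the cube we need a function $h$ concentrated at a small distance $\ell$ from the edge $s_1=s_3=0$. We obtain it by inserting a Gaussian factor in the classical Sommerfeld integral for a wedge. For a large integer $\nu$, put
\[
\ell=e^{-2\nu},\qquad M=\nu^{3/4},\qquad \mu=\ell\xi .
\]
Let $m(\beta)$ be a product of at most two factors, each equal to $\cosh\beta$ or $i\sinh\beta$. On the half-plane $s_3\ge0$ define
\[
I_m(s_1,s_3)=\int_{\R-i\pi/2}m(\beta)\exp\big(-\xi(s_1\cosh\beta+is_3\sinh\beta)+i\mu\beta-M\beta^2\big)\,d\beta .
\]
We use polar coordinates $(s_1,s_3)=(\rho\sin\psi,\rho\cos\psi)$ with $|\psi|\le\pi/2$, and rescaled coordinates
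\[
z_1=\nu s_1/\ell,\qquad z_3=\nu M^{-1/2}(s_3/\ell-1).
\]

\begin{lem}\label{lem:integral}
Each $I_m$ is real and smooth on $s_3\ge0$, and $\Delta I_m=\xi^2I_m$. Suppose that $\nu\to\infty$ and $\mu/\nu\to1$. Then, for large $\nu$:
\begin{itemize}
\item[(a)] $|I_m|\le Ce^{-\mu\psi+3M}\min(1,\ell/\rho)$.
\item[(b)] $|I_m|\le Ce^{-\pi\mu/2+3M}$ at every point with $s_1\ge0$ for which $\psi\ge\pi/2-2/\nu$, or $\rho\ge1/2$, or $\rho\le3\ell^2$.
\item[(c)] $\sqrt M\,I_m\to m(0)\sqrt\pi\,e^{-z_1-z_3^2/4}$ in $L_2(dz_1dz_3)$ on $z_1>0$, where $I_m$ is extended by zero to $s_3<0$.
\end{itemize}
\end{lem}
\begin{proof}
The first term in the exponent equals $-i\xi\rho\sinh(\beta-i\psi)$. Its real part is nonpositive on the strip $\psi-\pi\le\operatorname{Im}\beta\le\psi$, which contains the contour. The Gaussian factor therefore justifies differentiation under the integral, and also lets us move the contour to any horizontal line in this strip. The differential equation follows from $\cosh^2\beta-\sinh^2\beta=1$. The substitution $\beta\mapsto-\bar\beta$ conjugates the integrand, so $I_m$ is real.

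(a) On the line $\operatorname{Im}\beta=\psi$ we have
\[
I_m=e^{-\mu\psi}\int_\R e^{-i\xi\rho\sinh\theta}\,G(\theta)\,d\theta,\qquad G(\theta)=m(\theta+i\psi)e^{i\mu\theta-M(\theta+i\psi)^2}.
\]
Since $\psi^2<3$ and $1\le M\le\mu$, we have $\norm{G}_{L_1}\le Ce^{3M}$ and $\norm{(G/\cosh)'}_{L_1}\le C\mu e^{3M}$. The first bound gives the factor $1$ in (a). The second, after one integration by parts, gives the factor $\mu/(\xi\rho)=\ell/\rho$.

(b) Since $\pi/2<2$, we have $\mu\ell\le e^{-\pi\mu/2}$ for large $\nu$. The first two cases now follow from (a). By continuity along $\psi=\pi/2$, the bound also holds at the origin. For $s_1\ge0$ we may integrate over $\R$, and $|e^w-1|\le|w|$ for $\re w\le0$ gives $|I_m-I_m(0,0)|\le C\xi\rho$. If $\rho\le3\ell^2$, this is at most $C\mu\ell$.

(c) Integrate over $\R$ and substitute $\sigma=(\mu/\nu)\sqrt M\sinh\beta$. Then
\[
\sqrt M I_m=\int_\R e^{-i\sigma z_3}\left[\frac{\nu\,m(\beta)}{\mu\cosh\beta}\exp\Big(-\frac\mu\nu z_1\cosh\beta+i\mu(\beta-\sinh\beta)-M\beta^2\Big)\right]d\sigma .
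\]
For fixed $\sigma$, we have $\sqrt M\beta\to\sigma$ and $\mu(\beta-\sinh\beta)=O(\nu M^{-3/2})\to0$. So the bracket tends to $m(0)e^{-z_1-\sigma^2}$. Moreover $|m(\beta)|/\cosh\beta\le e^{\beta^2/2}$, and $\sqrt M|\beta|\ge\arsinh(|\sigma|/2)$ by concavity. The bracket is thus dominated by $2\exp(-z_1/2-\frac12\arsinh^2(|\sigma|/2))$, which is square integrable. Dominated convergence and Plancherel's theorem give convergence in $L_2$ on $z_1>0$. The part $s_3<0$ corresponds to $z_3<-\nu M^{-1/2}$, and is negligible in the limit.
\end{proof}

The next lemma is all that we will use about the layers. Informally, it says that $L$ has size $a_\nu^2e^{-2\gamma_\nu\tau}$ on a layer of frequency $\xi_\nu+W_\nu\tau$, while the profile of the layer does not depend on $\tau$.

\begin{lem}\label{lem:layers}
There are sequences $\xi_\nu\in\Lambda$, $a_\nu>0$, $W_\nu\to\infty$ and $\gamma_\nu\to\infty$ with $W_\nu/\xi_\nu\to0$, and $\R^r$-valued functions $\phi_\nu(s')$ with $\norm{\phi_\nu}\to1$, with the following property. For $\xi=\xi_\nu+W_\nu\tau\in\Lambda$, there exist $x_\xi\in\dom\Gamma$ and $v_\xi\in\dom\Gamma^*$, depending on $\nu$, such that $x_\xi,\Gamma x_\xi,v_\xi,\Gamma^*v_\xi\in X_\xi$ and
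\begin{align}
\norm{x_\xi-\phi_\nu e^{-i\xi s_2}}&=o(1),&\norm{\Gamma x_\xi}&\le a_\nu e^{-\gamma_\nu(\tau-o(1))},\label{eq:slow}\\
\norm{\Gamma^*v_\xi-\phi_\nu e^{-i\xi s_2}}&=o(1),&\norm{v_\xi}&\le a_\nu^{-1}e^{\gamma_\nu(\tau+o(1))}\label{eq:fast}
\end{align}
as $\nu\to\infty$, uniformly for $\tau$ in bounded sets. If $d=3$, then in addition $a_\nu e^{-\gamma_\nu\tau}\to\infty$ for every $\tau$.
\end{lem}
\begin{proof}
In both cases we apply Lemma~\ref{lem:ident} and set $x_\xi=n_\nu\eta y$ and $v_\xi=n_\nu v$, for a scalar $n_\nu$. The constant $C_0$ below is chosen so that $\norm{\phi_\nu}\to1$.

\emph{The square.} Take $\xi_\nu=(\nu+\frac12)\pi$, $W_\nu=\gamma_\nu=\sqrt\nu$, $a_\nu=e^{-\xi_\nu}$ and $n_\nu=C_0\sqrt{\xi_\nu}$. Let
\[
h=e^{-\xi s_1},\qquad \eta=\min\{1,\xi(1-s_1)\},\qquad \phi_\nu=n_\nu\sum_\kappa c_\kappa e^{-\kappa\xi_\nu s_1}.
\]
Then $g=u=e^{-\xi(s_1+is_2)}$. Since $\xi/\xi_\nu\to1$, rescaling $s_1$ by $\xi_\nu$ gives the two approximations on the left of~\eqref{eq:slow} and~\eqref{eq:fast}. We also have $\norm{\Gamma x_\xi}\le C\nu e^{-\xi}$ and $\norm{v_\xi}\le Ce^{\xi}$. As $\log\nu=o(\gamma_\nu)$, these are the bounds on the right.

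\emph{The cube.} Take $\xi_\nu\in\Lambda$ within $\pi$ of $\nu/\ell$, and
\[
W_\nu=\nu^{7/8}/\ell,\quad \gamma_\nu=\tfrac\pi2\nu^{7/8},\quad a_\nu=\ell^{-1}e^{-\pi\ell\xi_\nu/2},\quad n_\nu=C_0\nu M^{1/4}/\ell .
\]
Then $\mu/\nu\to1$ uniformly for bounded $\tau$, and
\begin{equation}\label{eq:rate}
a_\nu e^{-\gamma_\nu\tau}=\ell^{-1}e^{-\pi\mu/2}=e^{(2-\pi/2+o(1))\nu}\to\infty .
\end{equation}
Let
\[
h=I_1,\qquad \eta=\min\Big\{1,\frac{\nu s_3}{s_1+\ell^2},2(1-s_1),2(1-s_3)\Big\},\qquad \phi_\nu=n_\nu\sqrt{\frac\pi M}\sum_\kappa c_\kappa e^{-\kappa z_1-z_3^2/4}.
\]
Differentiating under the integral gives
\begin{align*}
g&=(I_{\cosh}-jI_{i\sinh})\cos\xi s_2-iI_1\sin\xi s_2,\\
u&=(I_{\cosh^2}-jI_{i\sinh\cosh})\cos\xi s_2-iI_{\cosh}\sin\xi s_2 .
\end{align*}
Since $n_\nu^2\,ds_1ds_3=C_0^2M\,dz_1dz_3$, Lemma~\ref{lem:integral}(c) shows that $n_\nu y-\phi_\nu e^{-i\xi s_2}\to0$. For large $\nu$, we have $\eta=1$ on any given bounded set of $(z_1,z_3)$. So the same limit holds for $n_\nu\eta y$, and both approximations follow.

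If $\eta<1$ at $(s_1,s_3)$, then either $\max(s_1,s_3)>1/2$, or $s_3<2s_1/\nu$, or $\max(s_1,s_3)<\ell^2$. In each case Lemma~\ref{lem:integral}(b) applies at $(\kappa s_1,s_3)$ for $\kappa=1,2$. Furthermore,
\[
\norm{\nabla\eta}^2\le4+\int_0^1\frac{s_1+\ell^2}{\nu}\cdot\frac{2\nu^2}{(s_1+\ell^2)^2}\,ds_1\le C\nu^2 .
\]
For $v$ we use Lemma~\ref{lem:integral}(a), together with $\norm{\min(1,\ell/\rho)}\le C\ell\sqrt\nu$ and $\xi^{-1}=\ell/\mu$. For large $\nu$ we obtain
\begin{align*}
\norm{\Gamma x_\xi}&\le Cn_\nu\,\nu\, e^{-\pi\mu/2+3M}\le\ell^{-1}e^{-\pi\mu/2+4M},\\
\norm{v_\xi}&\le Cn_\nu(\ell/\mu)\,\ell\sqrt\nu\,e^{\pi\mu/2+3M}\le\ell\, e^{\pi\mu/2+4M}.
\end{align*}
By~\eqref{eq:rate} and $M=o(\gamma_\nu)$, these are the required bounds.
\end{proof}

\section{Reformulation of the Lyapunov Function}\label{sec:reform}

We now show that a Lyapunov function induces a bilinear form on the envelopes of the layers, and that this form satisfies an exact orthogonality relation. For $\lambda>0$, let $\Pi_\lambda=\lambda(\lambda-A)^{-1}$.

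\begin{lem}\label{lem:resolvent}
If $|\epsilon|\le1$, $x\in\dom\Gamma$ and $v\in\dom\Gamma^*$, then
\[
\norm{\Pi_\lambda x-x}\le\lambda^{-1/2}\norm{\Gamma x},\qquad \norm{\Pi_\lambda D\Gamma^*v}\le\lambda^{1/2}\norm{v}.
\]
\end{lem}
\begin{proof}
Let $w=\Pi_\lambda x-x$. Then $\lambda D^{-1}w+\Gamma^*\Gamma(w+x)=0$. Taking the inner product with $w$ gives
\[
\tfrac\lambda2\norm w^2\le\norm{\Gamma x}\norm{\Gamma w}-\norm{\Gamma w}^2\le\tfrac14\norm{\Gamma x}^2 .
\]
If instead $w=\Pi_\lambda D\Gamma^*v$, then $\lambda D^{-1}w+\Gamma^*\Gamma w=\lambda\Gamma^*v$. The same computation gives $\frac\lambda2\norm w^2\le\frac14\lambda^2\norm v^2$.
\end{proof}

Let $K$ be the real Hilbert space $L_2((0,\infty);\C)$. For a \emph{real} function $F$ on $\R$, write
\[
\hat F(z)=\int_\R F(\tau)e^{-i\tau z}\,d\tau .
\]
Restricted to $z>0$, the map $F\mapsto\pi^{-1/2}\hat F$ is an isometry of $L_2(\R;\R)$ onto $K$.

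\begin{lem}\label{lem:reform}
Let $|\epsilon|\le1$. Suppose that a coercive $P$ satisfies~\eqref{eq:lyap}, where $\omega=0$ if $d=2$ and $\omega\ge0$ is arbitrary if $d=3$. Then there is a bounded, symmetric, coercive bilinear form $Q$ on $K$ such that
\begin{equation}\label{eq:orth}
Q\big(\hat F_1,(1+i\epsilon)\hat F_2\big)=0
\end{equation}
for all real $F_1,F_2\in C_c^\infty(\R)$ with $\max\supp F_2<\min\supp F_1$.
\end{lem}
\begin{proof}
Define $U_\nu:K\to X$ by
\[
(U_\nu f)(s)=\phi_\nu(s')\,e^{-i\xi_\nu s_2}\,W_\nu^{1/2}f(W_\nu s_2).
\]
These operators are uniformly bounded, $\norm{U_\nu f}\to\norm f$, and $DU_\nu f=U_\nu((1+i\epsilon)f)$. Along a subsequence, $U_\nu^*PU_\nu$ converges in the weak operator topology. The limit defines a bounded, symmetric, coercive form $Q$.

For real $F\in C_c^\infty(\R)$ and $\xi\in\Lambda$, put $F^\xi=\pi W_\nu^{-1/2}F((\xi-\xi_\nu)/W_\nu)$. Then $\sum_\xi|F^\xi|^2=O(1)$. For large $\nu$, Poisson's summation formula gives
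\[
\sum_{\xi\in\Lambda} F^\xi e^{-i\xi s_2}=e^{-i\xi_\nu s_2}\,W_\nu^{1/2}\sum_{k\in\mathbb Z}\hat F\big(W_\nu(s_2+2k)\big).
\]
Since $\hat F$ decays rapidly, the terms with $k\ne0$ contribute $o(1)$ uniformly on $[0,1]$. Therefore
\begin{equation}\label{eq:poisson}
\sum_\xi F^\xi\phi_\nu e^{-i\xi s_2}=U_\nu\hat F+o(1)\quad\text{in }X .
\end{equation}

Choose $\tau_0$ strictly between the supports of $F_2$ and $F_1$, and put
\[
\lambda=a_\nu^2e^{-2\gamma_\nu\tau_0},\qquad x=\sum_\xi F_1^\xi x_\xi,\qquad v=\sum_\xi F_2^\xi v_\xi .
\]
By~\eqref{eq:slow}, \eqref{eq:fast}, \eqref{eq:poisson} and the orthogonality of the spaces $X_\xi$,
\[
x=U_\nu\hat F_1+o(1),\quad\norm{\Gamma x}=o(\lambda^{1/2}),\qquad \Gamma^*v=U_\nu\hat F_2+o(1),\quad\norm v=o(\lambda^{-1/2}).
\]
Lemma~\ref{lem:resolvent} now gives $\Pi_\lambda(x+\theta D\Gamma^*v)=x+o(1)$ for each $\theta\in\R$.

On the other hand, \eqref{eq:lyap} implies $(\lambda-\omega)\norm w_P\le\norm{(\lambda-A)w}_P$ for $w\in\dom A$. Hence $\norm{\Pi_\lambda}_P\le\lambda/(\lambda-\omega)$ when $\lambda>\omega$. This bound equals $1$ if $d=2$. It tends to $1$ if $d=3$, because then $\lambda\to\infty$. Passing to the limit, with $f=\hat F_1+\theta(1+i\epsilon)\hat F_2$, we get
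\[
Q(\hat F_1,\hat F_1)\le Q(f,f)\qquad\text{for all }\theta\in\R .
\]
The term linear in $\theta$ must vanish, which is~\eqref{eq:orth}.
\end{proof}

\section{Non-Existence of Positive Operators}\label{sec:pos}

It remains to show that~\eqref{eq:orth} is incompatible with coercivity.

\begin{lem}\label{lem:noQ}
If $\epsilon\neq0$, no bounded, symmetric, coercive bilinear form on $K$ satisfies~\eqref{eq:orth} for all $F_1,F_2$ as in Lemma~\ref{lem:reform}.
\end{lem}
\begin{proof}
Suppose that $Q$ does, with $\alpha\norm f^2\le Q(f,f)\le\alpha'\norm f^2$. Multiplying $\hat F$ by $e^{-i\theta z}$ translates $F$ by $\theta$. So the averaged forms
\[
\frac1{2R}\int_{-R}^RQ(e^{-i\theta z}f_1,e^{-i\theta z}f_2)\,d\theta
\]
satisfy~\eqref{eq:orth} and the same bounds. Replace $Q$ by a weak limit point of these forms as $R\to\infty$. Then $(F_1,F_2)\mapsto Q(\hat F_1,\hat F_2)$ is a bounded, symmetric, translation-invariant form on $L_2(\R;\R)$, and so is given by a real even Fourier multiplier. That is,
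\[
Q(f_1,f_2)=\int_0^\infty p(z)\re\big(f_1\bar f_2\big)\,dz,\qquad\alpha\le p\le\alpha'\ \text{ a.e.}
\]

By density, \eqref{eq:orth} holds for all real $F_1\in L_2(0,\infty)$ and $F_2\in L_2(-\infty,0)$. Take $F_1=e^{-\tau}$ on $\tau>0$, and $F_2=\delta^{-1}e^{\tau/\delta}$ on $\tau<0$, where $\delta>0$. Then $\hat F_1=(1+iz)^{-1}$ and $\hat F_2=(1-i\delta z)^{-1}$, and~\eqref{eq:orth} becomes
\[
\epsilon(1+\delta)\int_0^\infty\frac{p(z)\,z\,dz}{(1+z^2)(1+\delta^2z^2)}=\int_0^\infty\frac{p(z)(1-\delta z^2)\,dz}{(1+z^2)(1+\delta^2z^2)} .
\]
The right side has modulus at most $\pi\alpha'$. As $\delta\to0$, the integral on the left tends to infinity, by monotone convergence and $p\ge\alpha$. This is a contradiction.
\end{proof}

We use the following theorem of Le Merdy~\cite{lemerdy}; see also~\cite[Sec.~7.3]{haase}. An injective sectorial operator $B$ of angle less than $\pi/2$ on a complex Hilbert space has a bounded $H^\infty$-calculus if and only if $e^{-tB}$ is contractive for some equivalent inner product. Statements about this calculus refer to the complexification of $X$.

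\begin{theorem}\label{thm:main}
Let $0<|\epsilon|\le1$, $r\in\{1,2\}$ and $d\in\{2,3\}$, and let $A$ be the weak realization of~\eqref{eq:pde} and (B1)--(B3) defined in Section~\ref{sec:prelim}. Then $A$ generates a bounded analytic semigroup with $\norm{e^{tA}}\le1+C|\epsilon|$.
\begin{itemize}
\item[(a)] If $d=2$, then $e^{tA}x\to0$ for every $x\in X$, but no coercive $P$ satisfies~\eqref{eq:lyap} with $\omega=0$. The operator $-A$ has no bounded $H^\infty$-calculus.
\item[(b)] If $d=3$, then no coercive $P$ satisfies~\eqref{eq:lyap} for any $\omega\in\R$. In particular, the solutions of $\dot x=Ax-x$ satisfy
\[
\norm{x(t)}\le(1+C|\epsilon|)e^{-t}\norm{x(0)},
\]
yet there is no coercive $P$ for which $\ip{x(t)}{Px(t)}$ is non-increasing along all of them. For no $\omega>0$ does $\omega-A$ have a bounded $H^\infty$-calculus.
\end{itemize}
\end{theorem}
\begin{proof}
The stability claims follow from Lemmas~\ref{lem:basis} and~\ref{lem:stable}. If~\eqref{eq:lyap} holds for one $\omega$, it holds for every larger one. So Lemmas~\ref{lem:reform} and~\ref{lem:noQ} rule out~\eqref{eq:lyap} as claimed. A coercive form which is non-increasing along $\dot x=Ax-x$ would satisfy~\eqref{eq:lyap} with $\omega=1$.

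Finally, suppose that $\omega-A$ had a bounded $H^\infty$-calculus, with $\omega=0$ in (a) or $\omega>0$ in (b). Le Merdy's theorem would give an equivalent inner product on the complexification for which $e^{t(A-\omega)}$ is contractive. Its real part, restricted to $X$, would define a coercive solution of~\eqref{eq:lyap}.
\end{proof}

\section{Infeasibility of the SOS Conditions for Stability}\label{sec:sos}

The PIE test imposes the Lyapunov inequality only on functions with square integrable mixed derivatives. We have not shown that such functions form a core for the operator in Theorem~\ref{thm:main}(b). To obtain a statement about the test itself, we use a second system on the cube. It is built from the system on the square by a differential version of Chernoff's time-rescaling argument~\cite{chernoff}.

Let $\mcl L$ be the operator for $d=r=2$. For $x$ defined on $(0,1)^3$ with values in $\C^2\cong\R^4$, consider
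\begin{equation}\label{eq:fourth}
\dot x=\tilde Ax:=D\,\partial_3^2\mcl Lx-x .
\end{equation}
Its domain $\mcl D$ consists of the functions with $\partial_1^{k_1}\partial_2^{k_2}\partial_3^{k_3}x\in L_2$ for $0\le k_1,k_2,k_3\le2$ which satisfy the boundary conditions of the square on the $s_1$- and $s_2$-faces, and which vanish on $s_3=0,1$.

In each direction, each real unknown has a Dirichlet condition at one end and a Dirichlet or Neumann condition at the other. For such conditions, \cite[Cor.~4]{jagtND} states that $\partial_1^2\partial_2^2\partial_3^2:\mcl D\to L_2$ is a bijection whose inverse $\mcl T$ is a partial integral operator with polynomial kernels. With $\mcl A=\tilde A\mcl T$, the three-variable form of the condition in~\cite{peet2018,peet2021} is
\begin{equation}\label{eq:lpi}
P\succeq\alpha I,\qquad \mcl T^*P\mcl A+\mcl A^*P\mcl T\preceq2\omega\,\mcl T^*\mcl T ,
\end{equation}
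where $\alpha>0$, and $\omega<0$ certifies exponential stability.

\begin{theorem}\label{thm:sos}
Let $0<|\epsilon|\le1$. The closure of the fourth-order operator $\tilde A$ generates an analytic semigroup with norm at most $(1+C|\epsilon|)e^{-t}$. However, \eqref{eq:lpi} has no bounded self-adjoint solution $P$ on $L_2$, for any $\alpha>0$ and $\omega\in\R$. In particular, every SOS parameterization of~\eqref{eq:lpi} is infeasible at every degree.
\end{theorem}
\begin{proof}
Let $X$, $L$ and $A$ refer to the square, and define isometries $V_kx=\sqrt2\sin(k\pi s_3)\,x$ for $k\ge1$. For $x\in\mcl D$, each coefficient $V_k^*x$ lies in $\mcl V\cap W^{2,2}$ and satisfies (B1)--(B3). By Lemma~\ref{lem:green} and integration by parts in $s_3$,
\[
V_k^*(-\partial_3^2\mcl Lx)=k^2\pi^2LV_k^*x .
\]
So $-\partial_3^2\mcl L$ is symmetric and nonnegative on $\mcl D$. By Lemma~\ref{lem:basis}, it has an orthonormal basis of eigenfunctions in $\mcl D$, and hence is essentially self-adjoint. Lemma~\ref{lem:stable} gives the first claim.

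Since $\mcl T$ maps onto $\mcl D$, \eqref{eq:lpi} implies $\ip{x}{P\tilde Ax}\le\omega\norm x^2$ on $\mcl D$. Let $x$ be a finite combination of the eigenfunctions in Lemma~\ref{lem:basis}. Then $V_kx\in\mcl D$ and $\tilde AV_kx=V_k(k^2\pi^2Ax-x)$, so
\[
\ip{x}{V_k^*PV_kAx}\le\frac{|\omega|+\norm P}{k^2\pi^2}\norm x^2 .
\]
A weak limit point $P_\infty$ of the operators $V_k^*PV_k$ is coercive and satisfies $\ip{x}{P_\infty Ax}\le0$ for all such $x$. These $x$ form a core for $A$, which contradicts Theorem~\ref{thm:main}(a).
\end{proof}

\section{Examples and Analysis}

\noindent\textbf{Example 1:} For $d=2$ and $r=1$, write $x=p+iq$. The system is
\[
\dot p=\Delta p-\epsilon\Delta q,\qquad \dot q=\epsilon\Delta p+\Delta q,
\]
with $q=\partial_2p=0$ on the bottom side, $p=\partial_2q=0$ on the top, and $p=q=0$ on the right. On the left side we impose the Cauchy--Riemann equations $\partial_1p=\partial_2q$ and $\partial_1q=-\partial_2p$. For $\epsilon=0$ the generator is self-adjoint and $P=I$ works. For $0<|\epsilon|\le1$ the norm of a solution never grows by more than a factor $1+C|\epsilon|$, but no coercive quadratic form is non-increasing along all solutions.

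\medskip
\noindent\textbf{Example 2:} For $d=3$, $r=2$ and $\epsilon=1$, the system in Theorem~\ref{thm:main}(b) is
\[
\dot x=(1+i)\left(\partial_1^2x+\bmat{0&-3\\3&0}(i\partial_2+j\partial_3)\partial_1x+\bmat{4&6\\6&10}(\partial_2^2+\partial_3^2)x\right)-x,
\]
with $x\in\mathbb H^2\cong\R^8$. This is the eight-equation system of the abstract. For $\xi>0$, the function $\sum_\kappa c_\kappa e^{-\xi(\kappa s_1+is_2)}$ solves $\mcl Lx=0$, satisfies (B3), and decays as $s_1\to\infty$. This exhibits the failure of the complementing condition on $s_1=0$.

\medskip
\noindent\textbf{Other certificates:} Let $S(t)$ be the semigroup of Example 2. The functional $\int_0^\infty\norm{S(t)x}^2dt$ is quadratic and decreasing, and $\sup_{t\ge0}e^{2t}\norm{S(t)x}^2$ is decreasing and equivalent to $\norm x^2$. Our result is that these properties cannot be combined. Adding smooth higher-order terms does not help. If $V$ is twice Fr\'echet differentiable at $0$, with $V(0)=0$ and $V(x)\ge\alpha\norm x^2$ near $0$, and $V$ is non-increasing along solutions, then dividing $V(\delta S(t)x)\le V(\delta x)$ by $\delta^2$ and letting $\delta\to0$ shows that the Hessian of $V$ at $0$ contradicts Theorem~\ref{thm:main}(b).

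\section{Conclusion}

In three spatial variables, exponential stability does not imply the existence of a bounded coercive quadratic Lyapunov function on $L_2$, even for uniformly parabolic second-order systems with constant coefficients and scalar Dirichlet and Neumann conditions. For the fourth-order system~\eqref{eq:fourth}, the inequality~\eqref{eq:lpi} fails before any parameterization is chosen, so neither higher degrees nor new classes of kernels can repair it. A complete multivariate test must therefore restrict the class of systems, or use a different certificate. Non-coercive functionals, and functionals bounded above only in the norm of the PIE state (see~\cite{peet2026}), are not excluded by our results. We do not know whether a similar example exists in one variable with polynomial coefficients, or on a box when the complementing condition holds on every face.

\begin{thebibliography}{99}\small
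\bibitem{kreiss} H.-O. Kreiss, ``\"Uber Matrizen die beschr\"ankte Halbgruppen erzeugen,'' \emph{Math. Scand.}, vol.~7, 1959.
\bibitem{peet2018} M. M. Peet, ``A new state-space representation for coupled PDEs and scalable Lyapunov stability analysis in the SOS framework,'' arXiv preprint, March 2018.
\bibitem{peet2021} M. M. Peet, ``A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs,'' \emph{Automatica}, vol.~125, 2021. arXiv:1812.06794.
\bibitem{jagtND} D. S. Jagt and M. M. Peet, ``A state-space representation of linear multivariate PDEs and stability analysis using SDP,'' arXiv:2508.14840.
\bibitem{jagtWP} D. S. Jagt and M. M. Peet, ``Verifying well-posedness of linear PDEs using convex optimization,'' arXiv:2604.00573.
\bibitem{packel} E. W. Packel, ``A semigroup analogue of Foguel's counterexample,'' \emph{Proc. Amer. Math. Soc.}, vol.~21, 1969.
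\bibitem{chernoff} P. R. Chernoff, ``Two counterexamples in semigroup theory on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~56, 1976.
\bibitem{mcintoshyagi} A. McIntosh and A. Yagi, ``Operators of type $\omega$ without a bounded $H_\infty$ functional calculus,'' \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, vol.~24, 1990.
\bibitem{lemerdy} C. Le Merdy, ``The similarity problem for bounded analytic semigroups on Hilbert space,'' \emph{Semigroup Forum}, vol.~56, 1998.
\bibitem{mironchenko} A. Mironchenko and F. L. Schwenninger, ``Quadratic ISS Lyapunov functions for linear analytic systems,'' arXiv:2303.15093.
\bibitem{ddhpv} R. Denk, G. Dore, M. Hieber, J. Pr\"uss and A. Venni, ``New thoughts on old results of R. T. Seeley,'' \emph{Math. Ann.}, vol.~328, 2004.
\bibitem{akm} A. Axelsson, S. Keith and A. McIntosh, ``The Kato square root problem for mixed boundary value problems,'' \emph{J. London Math. Soc.}, vol.~74, 2006.
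\bibitem{banach} ``Banach analogues of fundamental Hilbert space theorems,'' arXiv:2612.18395.
\bibitem{mcintosh} A. McIntosh, ``On the comparability of $A^{1/2}$ and $A^{*1/2}$,'' \emph{Proc. Amer. Math. Soc.}, vol.~32, 1972.
\bibitem{haase} M. Haase, \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, 2006.
\bibitem{peet2026} M. M. Peet, ``Hierarchical stability and Lyapunov conditions for linear PDEs,'' arXiv:2603.17536.
\end{thebibliography}
\end{document}
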